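# On the Loss of Stability for a General Form of Variational Inequalities with Separately Semicontinuous Data

Claude

*Autonomous unpublished manuscript*

Für monotone Variationsungleichungen allgemeiner Form wird die gemeinsame Oberhalbstetigkeit in Testpunkt und Parameter zur getrennten abgeschwächt. Auf einer festen kompakten konvexen Teilmenge von $\ell^2$ tritt dann jede Borel-Funktion mit Werten in $[0,1]$ als lineares Funktional der eindeutigen Lösung auf; die Stabilität kann also für jeden Parameter verlorengehen. Umgekehrt hat die Lösungsabbildung für separable zulässige Mengen in reflexiven Banach-Räumen und polnische Parameterräume stets einen Borelschen Graphen.

Для монотонных вариационных неравенств общего вида полунепрерывность сверху по совокупности пробной точки и параметра заменяется раздельной. Тогда на фиксированном выпуклом компакте в $\ell^2$ любая борелевская функция со значениями в $[0,1]$ реализуется как линейный функционал от единственного решения, так что устойчивость может нарушаться при всех значениях параметра. Обратно, для сепарабельных допустимых множеств в рефлексивных банаховых пространствах и польских пространств параметров график отображения решений всегда является борелевским.

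For monotone variational inequalities of general form, joint upper semicontinuity in the test point and the parameter is weakened to separate upper semicontinuity. On a fixed compact convex subset of $\ell^2$, every Borel function with values in $[0,1]$ then occurs as a linear functional of the unique solution, so that stability can fail at every parameter. Conversely, for separable constraint sets in reflexive Banach spaces and Polish parameter spaces, the solution set mapping always has a Borel graph.

## 1. Introduction

Suppose that the data of a Problem $(P_t)$ depend continuously on $t$ whenever the other variables are held fixed. Must the problem be stable at most parameters, or at least at one? If not, which mappings can occur as its solution set mapping?

We study these questions for the problem

$$\begin{cases} x\in C\\ f(x,y,t)\le 0\quad\text{for all } y\in C,\end{cases}\qquad (P_t)$$

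where $f$ is monotone, hemicontinuous, and concave in $y$. CHÓNG [2] proved its stability under boundedness conditions, which hold automatically for bounded $C$, and under the hypothesis that $f$ is *jointly* upper semicontinuous in $(y,t)$. Later stability results cover pseudomonotone and vector problems, see HE [6] and ZHONG, HUANG and CHO [15].

For optimization problems, the gap between pointwise convergence and stability was examined by SALINETTI and WETS [14] and PINELIS [13]. A recent treatment by variational convergence is due to COTRINA, FIERRO and LÓPEZ [4]. The theorems of FORT [5] and NAMIOKA [12] suggest that separate continuity should give stability outside a set of first category. Inverse theorems, which produce a continuous objective function with a prescribed upper semicontinuous solution mapping, were given by KOMIYA [9] and COTRINA and FIERRO [3]. Separately continuous functions of $n$ real variables are of Baire class at most $n-1$ (LEBESGUE [10]).

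We show that for $(P_t)$ there is neither a category theorem nor a bound on the Baire class. On one norm compact convex set in $\ell^2$, every Borel function $T\to[0,1]$ is a linear functional of the unique solution of some problem $(P_t)$ in which $f$ is affine and upper semicontinuous in $y$ and continuous in $t$ (Theorem 2.1). For separable $C$ and Polish $T$ nothing worse can happen: the graph of the solution set mapping is Borel, although no measurability in $x$ is assumed (Theorem 2.2). For bounded separable constraint sets and Polish $T$, this describes the solution set mappings completely up to an auxiliary variable (Theorem 2.3). On such sets, the optimization problems and mixed variational inequalities of [2] do remain stable outside a set of first category (Section 3). Thus the phenomenon belongs to the general form. We know of no earlier result of this kind.

Below, $X$ is a real reflexive Banach space, $C\subset X$ is non-empty, closed and convex, and $T$ is a metric space. Topological notions in $X$ refer to the weak topology unless the norm is mentioned. If $C$ is separable, then both topologies give the same Borel subsets of $C$, and its compact subsets are metrizable. A Polish space is a separable, completely metrizable space.

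## 2. Definitions and main results

We use the terminology of [2] and MOSCO [11]. A function $g:C\times C\to\mathbf R$ is *monotone* if $g(x,x)\le0$ and $g(x,y)+g(y,x)\ge0$ on $C\times C$; in particular $g(x,x)=0$. It is *hemicontinuous* if all functions $\lambda\mapsto g(x+\lambda(y-x),y)$ are lower semicontinuous on $[0,1]$. The solution set of $(P_t)$ is written $S(t)$. *Stability at* $t^0$ means that $S$ has non-empty, convex, compact values near $t^0$, and that every open set containing $S(t^0)$ contains $S(t)$ for all $t$ near $t^0$.

**Assumption 2.1:** The functions $f(\cdot,\cdot,t)$ are monotone and hemicontinuous; the functions $f(x,\cdot,t)$ are concave and upper semicontinuous; the functions $f(x,y,\cdot)$ are upper semicontinuous.

This is Assumption 2.1 of [2] with separate in place of joint semicontinuity. Our examples satisfy a stronger condition.

**Assumption 2.2:** $f(x,y,t)=-f(y,x,t)$ for all $x,y,t$; the functions $f(x,\cdot,t)$ are concave and upper semicontinuous; the functions $f(x,y,\cdot)$ are continuous.

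Here $f(\cdot,y,t)$ is lower semicontinuous, so Assumption 2.2 implies Assumption 2.1.

**Theorem 2.1:** *There are a norm compact convex set $C_0\subset\ell^2$ and continuous linear functionals $l_1,l_2,\dots$, mapping $C_0$ into $[0,1]$, with the following property. For every metric space $T$ and all Borel functions $m_1,m_2,\dots:T\to[0,1]$, there is a bounded function $f$ on $C_0\times C_0\times T$, affine in each of its first two variables and satisfying Assumption* 2.2, *such that each Problem $(P_t)$ has exactly one solution $x(t)$ and*

$$l_n(x(t))=m_n(t)\qquad\text{for all } n\text{ and all } t\in T.$$

The proof rests on two lemmas. Let $Q=[0,1]^{\mathbf N}$, with a compatible metric $d$. A *scheme* is a family $(E_\xi)_{\xi\in I}$ of subsets of $Q$, indexed by a countable well-ordered set, in which each index is assigned one of two kinds:

- for an index of the first kind, $E_\xi$ is open;
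- for an index of the second kind, $E_\xi=Q\setminus\bigcap_{\eta\in I(\xi)}E_\eta$, where $I(\xi)$ is a given non-empty set of predecessors of $\xi$.

**Lemma 2.1:** *Let $I$ be countable, let $I'\subset I$ have infinite complement, and let Borel sets $E_\xi\subset Q$, $\xi\in I'$, be given. Then, for a suitable well-ordering of $I$, this family extends to a scheme $(E_\xi)_{\xi\in I}$.*

**Lemma 2.2:** *Let $(E_\xi)_{\xi\in I}$ be a scheme and $\Delta=\{0,1\}^I$. Define $H:Q\to\Delta$ by $H(q)_\xi=1$ if and only if $q\in E_\xi$. Suppose that $s:\Delta\to Q$ is continuous and $s(H(q))=q$ for all $q$. Then there is a function $h:\Delta\times\Delta\times Q\to[-3,3]$ such that*

(a) *$h(\cdot,\cdot,q)$ is Borel and $h(a,b,q)=-h(b,a,q)$;*

(b) *$h(a,\cdot,q)$ is upper semicontinuous;*

(c) *$h(a,b,\cdot)$ is continuous;*

(d) *$h(a,H(q),q)\ge1$ whenever $a\ne H(q)$.*

One may regard $a$ and $b$ as two guesses at $H(q)$, of which the one that errs first loses. Coding Borel sets by transfinite recursion, and comparing two attempts at a recursion at their first error, are standard devices of descriptive set theory and recursion theory. The additional idea is the test (2.2), which checks some entries of $a$ against $b$ in order to obtain the right semicontinuity.

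**Proof of Lemma 2.1:** A sequence of schemes, placed one after another, forms a scheme. To a scheme we may append the complement of the intersection of any non-empty subfamily. Hence the sets occurring in schemes form a $\sigma$-algebra, which contains all open sets and therefore all Borel sets.

For each $\xi\in I'$ take a separate scheme containing $E_\xi$, and label one occurrence of this set by $\xi$. Concatenate these schemes and append infinitely many copies of $Q$. Label the remaining places by the elements of $I\setminus I'$ ∎

**Proof of Lemma 2.2:** If $\xi$ is of the first kind, let $w_\xi$ be the indicator function of $\{a: s(a)\in E_\xi\}$. Otherwise let it be the indicator function of $\{a: a_\eta=0\text{ for some }\eta\in I(\xi)\}$. These sets are open in $\Delta$, so $w_\xi$ is lower semicontinuous. By the definition of a scheme,

$$s(a)=q\ \text{ and }\ a_\eta=H(q)_\eta\ \text{ for all }\eta<\xi\quad\Longrightarrow\quad w_\xi(a)=H(q)_\xi. \tag{2.1}$$

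Put

$$e_\xi(a,b)=\begin{cases}w_\xi(a)&\text{if } a_\xi=0,\\ 1-w_\xi(b)&\text{if } a_\xi=1.\end{cases}\tag{2.2}$$

This function takes only the values $0$ and $1$. It is Borel, lower semicontinuous in $a$ and upper semicontinuous in $b$.

Adjoin a largest element $\infty$ to $I$. For $F\subset I$ let $\kappa_F(a,b)$ be the least $\xi\in F$ with $e_\xi(a,b)=1$, or $\infty$ if there is none. Define

$$g_F(a,b)=\begin{cases}1&\text{if }\kappa_F(a,b)<\kappa_F(b,a),\\ 0&\text{if }\kappa_F(a,b)=\kappa_F(b,a),\\ -1&\text{if }\kappa_F(a,b)>\kappa_F(b,a).\end{cases}$$

Each $g_F$ is antisymmetric. We establish two semicontinuity properties.

*First, $g_F(a,\cdot)$ is upper semicontinuous if $F$ is finite.* For all $b'$ near $b$ and all $\xi\in F$ we have $e_\xi(a,b')\le e_\xi(a,b)$ and $e_\xi(b',a)\ge e_\xi(b,a)$. Thus $\kappa_F(a,b')\ge\kappa_F(a,b)$ and $\kappa_F(b',a)\le\kappa_F(b,a)$. This gives $g_F(a,b')\le g_F(a,b)$.

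*Secondly, if $s(a)=q$, then the restriction of $g_I(a,\cdot)$ to $s^{-1}(q)$ is upper semicontinuous.* For $b\in s^{-1}(q)$ let $r(b)$ be the least $\xi$ with $b_\xi\ne H(q)_\xi$, and let $r(H(q))=\infty$. If $\xi\in I$ and $\xi\le\min\{r(a),r(b)\}$, then (2.1) gives $w_\xi(a)=w_\xi(b)=H(q)_\xi$. For these $\xi$ we therefore have

$$e_\xi(a,b)=|a_\xi-H(q)_\xi|,\qquad e_\xi(b,a)=|b_\xi-H(q)_\xi|.$$

It follows that

$$g_I(a,b)=1,\ 0,\ -1\quad\text{according as}\quad r(b)>r(a),\ \ r(b)=r(a),\ \ r(b)<r(a).\tag{2.3}$$

Each of the sets $\{b:r(b)\ge r(a)\}$ and $\{b:r(b)>r(a)\}$ is either empty or obtained by prescribing certain coordinates of $b$. So both are closed in $s^{-1}(q)$, which proves the second property.

Now choose finite sets $F_0\subset F_1\subset\cdots$ with union $I$, and for real $\tau\ge0$ put

$$G_\tau=\sum_{n\ge0}\max\{0,1-|\tau-n|\}\,g_{F_n}.$$

Then $|G_\tau|\le1$. For fixed $a,b$ and all large $n$ we have $\kappa_{F_n}(a,b)=\kappa_I(a,b)$, and likewise with $a,b$ interchanged. Hence

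$$G_\tau(a,b)=g_I(a,b)\quad\text{for all sufficiently large }\tau.\tag{2.4}$$

Writing $\alpha=d(s(a),q)$ and $\beta=d(s(b),q)$, we define

$$h(a,b,q)=\begin{cases}2\,\dfrac{\alpha-\beta}{\alpha+\beta}+G_{1/(\alpha+\beta)}(a,b)&\text{if }\alpha+\beta>0,\\[2mm] g_I(a,b)&\text{if }\alpha=\beta=0.\end{cases}$$

Clearly $|h|\le3$. We verify the four assertions.

(a) Antisymmetry is immediate. The functions $g_{F_n}$ are Borel, hence so are their pointwise limit $g_I$ and $h(\cdot,\cdot,q)$.

(b) Fix $a$ and $q$. On the open set of those $b$ with $\alpha+\beta>0$, the sum defining $G_{1/(\alpha+\beta)}$ is locally finite, and its coefficients are continuous and non-negative. So $h(a,\cdot,q)$ is upper semicontinuous there by the first property.

Now let $b$ be a point with $\alpha=\beta=0$. For $b'\notin s^{-1}(q)$ we have

$$h(a,b',q)\le-2+1\le h(a,b,q).$$

On $s^{-1}(q)$ the function $h(a,\cdot,q)$ equals $g_I(a,\cdot)$, and the second property applies.

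(c) If $s(a)\ne s(b)$, then $\alpha+\beta>0$ for every $q$, and continuity is clear. If $s(a)=s(b)$, then $h(a,b,q)=G_{1/(2\alpha)}(a,b)$ for $q\ne s(a)$. This is continuous in $q$, and by (2.4) it equals $h(a,b,s(a))$ for $q$ near $s(a)$.

(d) For $b=H(q)$ we have $\beta=0$. If $\alpha>0$, then $h(a,b,q)\ge2-1$. If $\alpha=0$, then $r(a)<\infty=r(b)$, and (2.3) gives $h(a,b,q)=1$ ∎

**Proof of Theorem 2.1:** Let $I=\{1,2,3\}\times\mathbf N\times\mathbf N$ and $\Delta=\{0,1\}^I$. Define continuous mappings $\pi_1,\pi_2:\Delta\to Q$ by

$$\pi_i(a)_n=\sum_{k\ge1}2^{-k}a_{(i,n,k)}.$$

Put $u_{2n-1}(a)=\pi_1(a)_n$, and let $u_2,u_4,\dots$ run through the indicator functions of the clopen subsets of $\Delta$. Let $P$ be the weak* compact set of Borel probability measures on $\Delta$. The mapping

$$\mu\mapsto\Big(2^{-n}\int u_n\,d\mu\Big)_{n\ge1}$$

from $P$ into $\ell^2$ is affine, injective, and continuous for the norm of $\ell^2$. Its image $C_0$ is therefore convex and norm compact, and we identify $P$ with $C_0$. Put $l_n(x)=2^{2n-1}x_{2n-1}$, so that $l_n(\mu)=\int\pi_1(a)_n\,d\mu(a)$.

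Let $T$ and $m_n$ be given. Denote by $\varepsilon_k(\lambda)$ the $k$-th binary digit of $\lambda\in[0,1]$, using the non-terminating expansion if $\lambda>0$. The countably many Borel sets $\{t:\varepsilon_k(m_n(t))=1\}$ belong to the $\sigma$-algebra generated by some sequence of open sets $U_j\subset T$. Define a continuous mapping $\theta:T\to Q$ by

$$\theta(t)_j=\min\{1,\operatorname{dist}(t,T\setminus U_j)\},$$

with the value $1$ if $U_j=T$. Since $U_j=\{t:\theta(t)_j>0\}$, there are Borel sets $E_{(1,n,k)}\subset Q$ with

$$\theta^{-1}(E_{(1,n,k)})=\{t:\varepsilon_k(m_n(t))=1\}.$$

Put $E_{(2,n,k)}=\{q:\varepsilon_k(q_n)=1\}$, and extend this family to a scheme by Lemma 2.1. Then

$$\pi_2(H(q))=q,\qquad \pi_1(H(\theta(t)))_n=m_n(t).$$

Take $h$ from Lemma 2.2 with $s=\pi_2$, and set

$$f(\mu,\nu,t)=\iint h(a,b,\theta(t))\,d\mu(a)\,d\nu(b).$$

This function is bounded and affine in $\mu$ and in $\nu$. It is antisymmetric by (a) and Fubini's theorem, and continuous in $t$ by (c) and dominated convergence. By (b) and Fatou's lemma, the bounded function $b\mapsto\int h(a,b,\theta(t))\,d\mu(a)$ is upper semicontinuous. Its integral with respect to $\nu$ is therefore upper semicontinuous on $P$. So Assumption 2.2 holds.

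Let $p=H(\theta(t))$, and let $\delta_p$ be the Dirac measure at $p$. By (a) and (d),

$$f(\nu,\delta_p,t)=-f(\delta_p,\nu,t)\ge1-\nu(\{p\})\qquad\text{for all }\nu\in P.\tag{2.5}$$

Thus $x(t)=\delta_p$ solves $(P_t)$, and every other point violates the inequality with $y=\delta_p$. Finally, $l_n(\delta_p)=\pi_1(p)_n=m_n(t)$ ∎

**Remark 2.1:** Let $T=[0,1]$, and let $m_1$ be the indicator function of the rationals. Then $(P_t)$ is uniquely solvable for every $t$ and *stable at no parameter*. Since $C_0$ is bounded, all hypotheses of Theorems 2.2 and 2.3 of [2] hold except joint semicontinuity. Other choices of $m_1$ give solutions whose Baire class exceeds any given countable ordinal.

Strong monotonicity does not help. The function $f_1(x,y,t)=f(x,y,t)+\langle x,x-y\rangle$ satisfies Assumption 2.1, is continuous in $t$, and has

$$f_1(x,y,t)+f_1(y,x,t)=\|x-y\|^2.$$

For $x=\delta_p$ and $y=\nu$ we have $\langle x,x-y\rangle\le\sum_n4^{-n}(1-\nu(\{p\}))$. By (2.5), $x(t)$ is still a solution, and by strong monotonicity it is the only one.

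We turn to the converse.

**Theorem 2.2:** *Let $C$ be separable, let $T$ be Polish, and let Assumption* 2.1 *hold. Then $\{(t,x):x\in S(t)\}$ is a Borel subset of $T\times C$.*

We need three lemmas, of which the first two are known.

**Lemma 2.3** (MOSCO [11: Lemma 3.1, Theorem 3.1]): *Let $g$ be monotone and hemicontinuous on $C\times C$, and concave and upper semicontinuous in its second variable.*

(a) *A point $x\in C$ satisfies $g(x,y)\le0$ for all $y\in C$ if and only if $g(y,x)\ge0$ for all $y\in C$.*

(b) *If $g(\cdot,y_0)>0$ outside some compact subset of $C$ containing $y_0$, then these points $x$ form a non-empty, convex, compact set.*

A subset of a Polish space is *analytic* if it is the projection of a Borel subset of its product with a Polish space. Countable unions and intersections of analytic sets are analytic.

**Lemma 2.4** (see KECHRIS [7: Theorems 14.11 and 28.8]): *Let $Y,Z$ be Polish spaces.*

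(a) *If a subset of $Z$ and its complement are analytic, then it is Borel.*

(b) *If $R\subset Z\times Y$ is Borel and all sections $R_z$ are compact, then $z\mapsto R_z$ is a Borel mapping into the space of compact subsets of $Y$ with the Vietoris topology. In particular, the projection of $R$ to $Z$ is Borel.*

**Lemma 2.5:** *Let $B$ be a non-empty compact metric space, let $Y,T$ be Polish, and let $u\le w$ be real functions of $(x,y,t)\in B\times Y\times T$. Suppose that $u$ is separately lower semicontinuous in $x$ and in $t$, and that $w$ is separately upper semicontinuous in $y$ and in $t$. Then there is an analytic set $M\subset T$ with*

$$\{t:\ \forall x\ \exists y\ \ u(x,y,t)>0\}\subset M\subset\{t:\ \forall x\ \exists y\ \ w(x,y,t)>0\}.$$

**Proof of Lemma 2.5:** Fix a countable base $\mathcal V$ of $B$ and a countable dense set $T_0\subset T$. Let $R_k$ consist of those $(y_1,\dots,y_k,t)\in Y^k\times T$ with the following property: for every $N\in\mathbf N$ there are finitely many triples $(V_j,t_j,i_j)\in\mathcal V\times T_0\times\{1,\dots,k\}$ such that

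$$\bigcup_jV_j=B,\qquad \operatorname{dist}(t_j,t)\le\frac1N,\qquad w(x,y_{i_j},t_j)\ge\frac1k\ \text{ for all }x\in V_j.\tag{2.6}$$

For fixed $N$ and fixed triples, (2.6) defines a closed subset of $Y^k\times T$. There are only countably many finite systems of triples, so $R_k$ is Borel. The union $M$ of the projections of the sets $R_k$ to $T$ is therefore analytic.

Let $(y_1,\dots,y_k,t)\in R_k$ and $x\in B$. For each $N$ choose a triple from (2.6) whose set $V_j$ contains $x$. Some index $i$ occurs for infinitely many $N$. Upper semicontinuity in $t$ gives $w(x,y_i,t)\ge1/k$. This proves the second inclusion.

Now let $t$ belong to the set on the left. The open sets $\{x:u(x,y,t)>1/k\}$, with $y\in Y$ and $k\in\mathbf N$, cover $B$. Passing to a finite subcover, enlarging $k$ and repeating points, we find $y_1,\dots,y_k$ with $\max_iu(x,y_i,t)>1/k$ on $B$.

Fix $N$. For $x\in B$ choose $i$ with $u(x,y_i,t)>1/k$. By lower semicontinuity in $t$, there is $t'\in T_0$ within $1/N$ of $t$ such that $u(x,y_i,t')>1/k$. By lower semicontinuity in $x$, this inequality persists on some $V\in\mathcal V$ containing $x$. Finitely many of these sets cover $B$, and $u\le w$ gives (2.6). Hence $t\in M$ ∎

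**Proof of Theorem 2.2:** We may replace $X$ by the closed linear span of $C$ and give this separable space an equivalent strictly convex norm. Let $\tilde T=T\times C$, where $C$ carries the norm topology. Then $\tilde T$ is Polish, and

$$\tilde f(x,y,(t,z))=f(x,y,t)+\|x-z\|^2-\|y-z\|^2$$

satisfies Assumption 2.1 with the parameter space $\tilde T$.

We first show that the problem for $\tilde f$ has a unique solution $J(t,z)$. The function $-f(z,\cdot,t)$ is convex and lower semicontinuous, so it has a continuous affine minorant. Hence

$$\tilde f(x,z,(t,z))\ge-f(z,x,t)+\|x-z\|^2>0$$

outside a ball about $z$, and Lemma 2.3 (b) gives a solution. Let $x_1,x_2$ be solutions with midpoint $x$. By monotonicity,

$$\|x_i-z\|^2-\|x-z\|^2\le f(x,x_i,t)\qquad(i=1,2).$$

By concavity, the mean of the right-hand sides is at most $f(x,x,t)=0$. Strict convexity gives $x_1=x_2$.

Next we show that $J$ is Borel. Let $B$ be the intersection of $C$ with a closed ball centred in $C$; it is compact and metrizable. Apply Lemma 2.5 with $Y=C$ in the norm topology, the parameter $\tau\in\tilde T$, and

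$$u(x,y,\tau)=-\tilde f(y,x,\tau),\qquad w(x,y,\tau)=\tilde f(x,y,\tau).$$

By Lemma 2.3 (a), both outer sets in Lemma 2.5 equal $J^{-1}(C\setminus B)$. This set is therefore analytic. Since $C\setminus B$ is a countable union of sets $B_n$ of the same form as $B$, the set

$$J^{-1}(B)=\bigcap_nJ^{-1}(C\setminus B_n)$$

is analytic too. By Lemma 2.4 (a) it is Borel. The sets $B$ generate the Borel sets of $C$, so $J$ is Borel.

Finally, $J(t,z)=z$ means that $f(z,y,t)\le\|y-z\|^2$ for all $y\in C$. This holds if $z\in S(t)$. Conversely, if it holds, concavity gives

$$\lambda f(z,y,t)\le f(z,z+\lambda(y-z),t)\le\lambda^2\|y-z\|^2\qquad(0<\lambda\le1),$$

so that $z\in S(t)$. Thus the graph of $S$ is the Borel set $\{(t,z):J(t,z)=z\}$ ∎

The two theorems combine into an exact description.

**Theorem 2.3:** *Let $T$ be Polish, let $D\subset X$ be non-empty, separable, bounded, closed and convex, and let $\Gamma:T\to2^D$. The following conditions are equivalent:*

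(i) *$\Gamma$ has non-empty closed convex values and a Borel graph.*

(ii) *There is a problem on $C=D\times C_0$ satisfying Assumption* 2.2 *whose solution sets have the form $S(t)=\Gamma(t)\times\{x(t)\}$.*

(iii) *There is a problem on $C=D\times C'$ satisfying Assumption* 2.1, *where $C'$ is a non-empty, separable, bounded, closed convex set in a reflexive space, such that $\Gamma(t)$ is the projection of $S(t)$ to $D$ for every $t$.*

**Proof:** (i) ⇒ (ii): We may assume that $X$, and hence $X^*$, is separable. Choose a sequence $v_n$ that is norm dense in a ball about $0$ in $X^*$, the ball being so small that $|v_n|\le1/2$ on $D$. By Lemma 2.4 (b), the functions

$$m_n(t)=\tfrac12+\max\{v_n(z):z\in\Gamma(t)\}$$

are Borel. Take $f$ and $x(t)$ from Theorem 2.1, and put

$$\Psi(z,x)=\sum_n2^{-n}\max\{0,\ \tfrac12+v_n(z)-l_n(x)\}.$$

This function is non-negative, convex and continuous on $D\times C_0$. By the separation theorem, $\Psi(z,x(t))=0$ if and only if $z\in\Gamma(t)$. The function

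$$F((z,x),(z',y),t)=f(x,y,t)+\Psi(z,x)-\Psi(z',y)$$

satisfies Assumption 2.2, and every point of $\Gamma(t)\times\{x(t)\}$ solves the corresponding problem. Conversely, let $(z,x)$ be a solution. Testing with $(z',x(t))$, where $z'\in\Gamma(t)$, gives $f(x,x(t),t)+\Psi(z,x)\le0$. By (2.5), $x=x(t)$ and $\Psi(z,x)=0$.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i): By Lemma 2.3 (b), each $S(t)$ is non-empty, convex and compact, and so is $\Gamma(t)$. The graph of $S$ is Borel by Theorem 2.2, and its sections over the points of $T\times D$ are compact. By Lemma 2.4 (b), its projection to $T\times D$ is Borel. This projection is the graph of $\Gamma$ ∎

**Remark 2.2:** A weak form of stability survives. In Theorem 2.2 let $C$ be bounded. By Lemmas 2.3 (b) and 2.4 (b), $S$ is a Borel mapping into a compact metrizable space of sets. It is therefore continuous on restriction to some dense $G_\delta$-set $R\subset T$ [7: Theorem 8.38]. So the problem is stable everywhere *after the parameter space has been replaced by* $R$. By Remark 2.1, the original problem need not be stable at any point of $R$.

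## 3. Special cases

We first examine the mixed variational inequalities of [2],

$$\begin{cases}x\in C\\ \langle A(x,t)-v',x-y\rangle+\varphi(x,t)-\varphi(y,t)\le0\quad\text{for all }y\in C,\end{cases}\tag{3.1}$$

where $A:C\times T\to X^*$, $\varphi:C\times T\to\mathbf R$ and $v'\in X^*$. For $A=0$ and $v'=0$ this is the minimization of $\varphi(\cdot,t)$. The next statement follows from the classical category argument (cf. FORT [5]) and is included for comparison.

**Proposition 3.1:** *Let $C$ be bounded and separable, and let Assumption* 2.1 *hold. Suppose that one of the following conditions is satisfied:*

(a) *The problem has the form* (3.1), *where each $A(x,\cdot)$ is norm continuous, each $\varphi(x,\cdot)$ is continuous, and each $\varphi(\cdot,t)$ is lower semicontinuous.*

(b) *Each $f(x,y,\cdot)$ is continuous, and each $f(\cdot,y,t)$ is norm upper semicontinuous.*

*Then the problem is stable outside a set of first category in $T$.*

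**Proof:** Let $\psi:C\times T\to\mathbf R$ be lower semicontinuous in its first variable and continuous in its second. For non-empty $V$ in a countable base of $C$, the function $t\mapsto\min_{\overline V}\psi(\cdot,t)$ is upper semicontinuous. Hence all these functions are continuous at every $t^0$ outside one set of first category.

Fix such a $t^0$, and let $x_k\to x$, $t_k\to t^0$ and $c<\psi(x,t^0)$. Choose $V\ni x$ with $\min_{\overline V}\psi(\cdot,t^0)>c$. Then $\psi(x_k,t_k)>c$ for large $k$. Thus

$$\liminf\psi(x_k,t_k)\ge\psi(x,t^0).\tag{3.2}$$

In case (a) we use this for $\psi=\varphi$. In case (b) we use it for all $\psi=-f(y_j,\cdot,\cdot)$, where the sequence $y_j$ is norm dense in $C$. Let $t^0$ lie outside the exceptional sets, and let $t_k\to t^0$, $x_k\in S(t_k)$ and $x_k\to x$. By monotonicity, $f(y,x_k,t_k)\ge0$ for all $y$.

In case (a), (3.2) gives $f(y,x,t^0)\ge0$ for every $y$. In case (b) it gives this for every $y_j$, and then for every $y$ by upper semicontinuity in the first variable. By Lemma 2.3 (a), $x\in S(t^0)$. Since $C$ is compact and metrizable, $S$ is upper semicontinuous at $t^0$. Its values are non-empty, convex and compact by Lemma 2.3 (b) ∎

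**Corollary 3.1:** *In Proposition* 3.1 *let $T$ be Polish, and let each problem have a unique solution $x(t)$. Then $t\mapsto l(x(t))$ is of Baire class at most one for every $l\in X^*$.*

**Proof:** Apply Proposition 3.1 to a non-empty closed subset of $T$. It shows that the restriction of $l(x(\cdot))$ to this subset has a point of continuity. Baire's characterization of the first class [7: Theorem 24.15] gives the assertion ∎

Thus the passage from (3.1) to the general form leads from the first Baire class to all Borel functions. Condition (b) also shows that $f$ in Theorem 2.1 cannot, in general, be separately continuous in all three variables. We do not know whether, under Assumption 2.1, separate continuity in $y$ and $t$ alone gives the conclusion of Proposition 3.1.

Next we consider the values of parameter-dependent saddle point problems.

**Proposition 3.2:** *Let $T$ be Polish. A function $v:T\to[0,1]$ is Borel if and only if there are non-empty compact metric spaces $K_1,K_2$ and a real function $L$ on $K_1\times K_2\times T$, separately lower semicontinuous in $x$, upper semicontinuous in $y$ and continuous in $t$, such that*

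$$v(t)=\min_{x\in K_1}\max_{y\in K_2}L(x,y,t)=\max_{y\in K_2}\min_{x\in K_1}L(x,y,t)\qquad(t\in T).$$

*One can then take $K_1=K_2=C_0$ and $L$ affine in $x$ and in $y$.*

**Proof:** Let $v$ be Borel. Apply Theorem 2.1 with all $m_n=v$, and put $L(x,y,t)=f(x,y,t)+l_1(y)$. Since $l_1(\nu)-l_1(\delta_p)\le1-\nu(\{p\})$, inequality (2.5) gives

$$L(x(t),y,t)\le v(t)\le L(x,x(t),t)\qquad\text{for all }x,y\in C_0.$$

So $(x(t),x(t))$ is a saddle point with value $v(t)$.

Conversely, Lemma 2.5 with $u=w=L-c$ shows that $\{v>c\}$ is analytic. Interchanging the two variables shows that $\{v<c\}$ is analytic. Hence $\{v\le c\}=\bigcap_n\{v<c+1/n\}$ is analytic, and Lemma 2.4 (a) shows that $v$ is Borel ∎

The new part of Proposition 3.2 is that every such Borel function occurs. The measurability of the value is close to known results, see KEMPISTY [8] on separately semicontinuous functions and BROWN and PURVES [1] on measurable extrema.

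**Example:** Let $C\subset L^2(0,1)$ be the norm compact convex set of non-decreasing functions with values in $[0,1]$, and let $E$ be a Borel subset of a metric space $T$. Then there is a problem on $C$ satisfying Assumption 2.2 whose unique solution is a step function that, on $(1/3,2/3)$, equals $1$ for $t\in E$ and $0$ for $t\notin E$.

To see this, let all $m_n$ in the proof of Theorem 2.1 be the indicator function of $E$. Embed $\Delta$ homeomorphically in $[0,1]$ so that the points with $a_{(1,1,1)}=1$ lie in $[0,1/3]$ and the others in $[2/3,1]$. If $a,b\in[0,1]$ are not both in $\Delta$, put

$$h(a,b,q)=3\big(\mathbf 1_\Delta(b)-\mathbf 1_\Delta(a)\big).$$

Since $\Delta$ is closed and $|h|\le3$, properties (a)–(d) of Lemma 2.2 hold on $[0,1]$. Distribution functions identify the probability measures on $[0,1]$ affinely and homeomorphically with $C$. The proof of Theorem 2.1 now gives the unique solution $\mathbf 1_{[p,1]}$, where $p=H(\theta(t))$, and this function has the stated values.

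## LITERATUR

[1] BROWN, L. D., and R. PURVES: Measurable selections of extrema. Ann. Statist. **1** (1973), 902–912.

[2] CHÓNG, LÊ VĂN: On the Stability Property for a General Form of Variational Inequalities. Z. Anal. Anw. **5** (1986), 437–444.

[3] COTRINA, J., and R. FIERRO: Inverse maximum theorems and some consequences. arXiv:2201.13136 (2022).

[4] COTRINA, J., FIERRO, R., and R. LÓPEZ: Sequential Stability of the Value Function and the Solution Mapping in Berge's Maximum Theorem via Variational Convergence. arXiv:2608.25789 (2026).

[5] FORT, M. K., Jr.: Points of continuity of semi-continuous functions. Publ. Math. Debrecen **2** (1951), 100–102.

[6] HE, Y.: Stable pseudomonotone variational inequality in reflexive Banach spaces. J. Math. Anal. Appl. **330** (2007), 352–363.

[7] KECHRIS, A. S.: Classical Descriptive Set Theory. New York: Springer-Verlag 1995.

[8] KEMPISTY, S.: Sur les fonctions semicontinues par rapport à chacune de deux variables. Fund. Math. **14** (1929), 237–241.

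[9] KOMIYA, H.: Inverse of the Berge maximum theorem. Econom. Theory **9** (1997), 371–375.

[10] LEBESGUE, H.: Sur les fonctions représentables analytiquement. J. Math. Pures Appl. (6) **1** (1905), 139–216.

[11] MOSCO, U.: Implicit variational problems and quasi variational inequalities. In: Nonlinear Operators and the Calculus of Variations (Lect. Notes in Math. 543). Berlin: Springer-Verlag 1976.

[12] NAMIOKA, I.: Separate continuity and joint continuity. Pacific J. Math. **51** (1974), 515–531.

[13] PINELIS, I.: A necessary and sufficient condition on the stability of the infimum of convex functions. arXiv:1307.3806 (2013).

[14] SALINETTI, G., and R. J.-B. WETS: On the relations between two types of convergence for convex functions. J. Math. Anal. Appl. **60** (1977), 211–226.

[15] ZHONG, R.-Y., HUANG, N.-J., and Y. J. CHO: Boundedness and Nonemptiness of Solution Sets for Set-Valued Vector Equilibrium Problems with an Application. J. Inequal. Appl. (2011), Article ID 936428.
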